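\documentclass[11pt]{article}
\usepackage{geometry,microtype,amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\X{{\mathcal X}}
\def\F{{\mathcal F}}
\def\hTheta{\widehat{\Theta}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\nunorm}[1]{\lVert#1\rVert_{\mathrm{nuc}}}
\newcommand{\opnorm}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\fnorm}[1]{\lVert#1\rVert_{\mathrm{F}}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}

\title{A Short Regret Analysis for Low-rank Matrix Bandits\\ with Heavy-tailed Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a bandit whose arms are $d_1\times d_2$ matrices, whose mean reward is linear with a parameter of rank $r$, and whose noise has only a finite $(1+\delta)$ moment. Kang, Hsieh and Lee proposed the horizon-free algorithm LOTUS for this problem. With $d=d_1\vee d_2$ and $D_{rr}$ the least nonzero singular value of the parameter, their regret bound is $\tilde O(d^{3/2}r^{1/2}T^{1/2}/D_{rr})$ for $\delta=1$, and $\tilde O(d^{3/2}r^{1/2}T^{1/(1+\delta)})$ for $\delta<1$ and large $T$. We give a short, self-contained proof of their full bound under the same assumptions. It needs no restricted strong convexity, no empirical process inequality and no $\sin\Theta$ theorem. We change one step of LOTUS, the rule that discards large rewards, and we show by an example that the confidence bound claimed for the original rule is false for general adaptive designs. The proof also removes the warm-up condition and, with less exploration, improves $1/D_{rr}$ to $1/\sqrt{D_{rr}}$.
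\end{abstract}

\section{Introduction}\label{sec:intro}

Linear bandits model repeated decisions among actions that are described by features. When an action pairs two objects, such as a user and a product, its features form a matrix, and the unknown parameter often has low rank. The standard efficient way to use this structure is to estimate the singular subspaces from random exploration, and then to run an optimistic linear bandit that penalizes the remaining directions~\cite{jun,lu}.

Kang, Hsieh and Lee~\cite{khl} brought this approach to heavy-tailed rewards, a problem they call LowHTR. Their main result, \cite[Theorem~4.3]{khl}, bounds the regret of their algorithm LOTUS. Its proof goes through a cone condition, local restricted strong convexity, Bousquet's inequality, symmetrization and contraction, Wedin's theorem, and two forms of Bernstein's inequality. In this work we reach the same bound with Markov's and Ville's inequalities as the only probabilistic tools.

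Our contributions are as follows. (1) We observe that the subspace guarantee used by LOTUS is trivially true until there are on the order of $d^3$ exploration samples. This is far more than the ambient dimension $d_1d_2$, so in the only case that needs proof the Huber loss is locally strongly convex in \emph{every} direction. One subgradient then bounds the estimation error, and one matrix identity turns that into the subspace bound. (2) We obtain the confidence sets of all batches from a single supermartingale, which handles the bias and the fluctuation of the truncated rewards together. (3) We deduce the regret bound of~\cite{khl} for all $\delta\in(0,1]$, $r$ and $T$, with no warm-up condition. (4) Our version of LOTUS truncates each reward once, on arrival, as in~\cite{xue23}, whereas~\cite{khl} truncates the whole history coordinate by coordinate in every round. Section~\ref{sec:lower} shows that the confidence bound on which the analysis of the latter rule rests does not hold in general. We keep the Huber estimator, the exploration schedule, the penalty, the reuse of past data and, up to a logarithmic factor, the confidence radius.

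\textbf{Notations:} The operator, nuclear and Frobenius norms are $\opnorm{\cdot}$, $\nunorm{\cdot}$ and $\fnorm{\cdot}$. We put $\inp{X}{Y}=\operatorname{tr}(X^\top Y)$ and $\norm{x}_M^2=x^\top Mx$. Lower-case letters denote vectorizations, so that $x_t=\operatorname{vec}(X_t)$ and $\theta^*=\operatorname{vec}(\Theta^*)$. The constants $C_0,C_1$ and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the constants of the model in Section~\ref{sec:prelim}. The symbol $\tilde O$ also hides powers of $\ln(5T/\epsilon)$.

\section{Related Work}\label{sec:related}

\paragraph{Bandit under Heavy-tailedness}
Truncation was used for multi-armed bandits in~\cite{bubeck} and for linear bandits in~\cite{medina}. The coordinatewise rule of~\cite{khl} comes from the TOFU algorithm of Shao et al.~\cite{shao}. The rule we adopt is due to Xue et al.~\cite{xue23}, who combine it with an online Newton step and a known horizon. We use it with ridge regression and a growing threshold. Exponentiating a smoothed norm is an idea of Pinelis~\cite{pinelis}, which Martinez-Taboada, Gonzalez and Ramdas~\cite{mgr} applied to self-normalized sums with light tails. Theorem~\ref{thm:conf} is a heavy-tailed variant of their argument.

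\paragraph{Low-rank Matrix Bandit}
The two-stage framework and its weighted penalty are due to Jun et al.~\cite{jun}, and were extended in~\cite{lu,kang22,jang}. Our passage from confidence sets to regret is the standard one of~\cite{abbasi,jun}. The subspace error in~\cite{jun,khl} is bounded through singular vector perturbation at the price of a factor $D_{rr}^{-2}$, which persists in recent work~\cite{xue26}. We use instead a quadratic bound on the normal component of a low-rank matrix, known in Riemannian optimization from Wei et al.~\cite{wei}, and include its short proof.

\paragraph{Matrix Recovery under Heavy-tailedness}
The tuning of the Huber loss under a $(1+\delta)$ moment comes from Sun, Zhou and Fan~\cite{sun}. The analysis of its nuclear-penalized form in~\cite{khl} follows the restricted strong convexity framework of~\cite{negahban}. We retain the net argument for the gradient. Choosing a subgradient of the nuclear norm to cancel part of the noise is a familiar device; see, for example,~\cite{klt}.

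\section{Preliminaries}\label{sec:prelim}

We work in the model of~\cite{khl}. Let $d_1\asymp d_2$, $d=d_1\vee d_2$ and $p=d_1d_2$. In round $t$ the agent selects $X_t$ from a set $\X_t\subseteq\R^{d_1\times d_2}$, which may be infinite and may vary with $t$, and receives
\[
y_t=\inp{X_t}{\Theta^*}+\eta_t,\qquad \E(\eta_t\mid\F_t)=0,\qquad \E(|\eta_t|^{1+\delta}\mid\F_t)\le c.
\]
Here $\delta\in(0,1]$, $c>0$, and $\F_t$ is generated by $X_t$ and all earlier rounds. The parameter has rank $r\ge1$ and compact SVD $\Theta^*=UDV^\top$, with least diagonal entry $D_{rr}$. Maxima over arm sets are assumed to be attained, and the regret is $R(T)=\sum_{t\le T}\max_{X\in\X_t}\inp{X-X_t}{\Theta^*}$.

\begin{assumption}\label{assu:subg}
The agent can \emph{explore}, that is, draw a random $X\in\X_t$ such that, conditionally on the earlier rounds, for all $\fnorm{A}=1$ and $s\ge0$,
\[
\E\inp{A}{X}^2\ge c_l,\qquad \P\big(|\inp{A}{X}|\ge\sigma s\big)\le4e^{-s^2/2},\qquad\text{where }\sigma^2\asymp c_l\asymp 1/p.
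\]
\end{assumption}

\begin{assumption}\label{assu:bounded}
The parameter and all arms have Frobenius norm at most a constant $S$.
\end{assumption}

These are Assumptions 3.1 and 3.2 of~\cite{khl}, with the tail bound applied to both $A$ and $-A$. They give $D_{rr}\le S$ and $\E(|y_t|^{1+\delta}\mid\F_t)\le b\coloneqq2^\delta(S^{2+2\delta}+c)$. We abbreviate
\[
a=\frac{2\delta}{1+\delta}\in(0,1],\qquad k=p-(d_1-r)(d_2-r)\le2dr.
\]

Besides elementary linear algebra, we use two textbook facts. First, the unit sphere of $\R^n$ has an $s$-net with at most $(1+2/s)^n$ points, and $\opnorm{G}\le2\max u^\top Gv$ when $u,v$ range over $\frac14$-nets~\cite[Chapter~4]{vershynin}. Second, a nonnegative supermartingale started at $1$ ever reaches $1/\epsilon$ with probability at most $\epsilon$ (Ville's inequality).

\section{Methods}\label{sec:method}

This section states a subspace bound, a confidence bound and the regret bound. Their complete proofs are in Appendices~\ref{app:est}--\ref{app:regret}. Throughout we fix $\epsilon\in(0,1)$ and a tuning parameter $\rho$ with
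\[
0<\rho\le SD_{rr},\qquad\text{and put}\qquad N=(d^{2+a}r/\rho)^{1/a}.
\]
The tuning of~\cite{khl} is $\rho=D_{rr}^2$.

\subsection{Low-rank Matrix Estimation}

Take $n$ exploration rounds at times fixed in advance, and number them $1,\dots,n$. The Huber loss $l_\tau(u)$ equals $u^2/2$ for $|u|\le\tau$ and $\tau|u|-\tau^2/2$ otherwise. The estimator of~\cite{khl} is
\begin{equation}\label{eq:est}
\hTheta\in\arg\min_\Theta\ L(\Theta)+\lambda\nunorm{\Theta},\qquad L(\Theta)=\frac1n\sum_{j=1}^n l_\tau\big(y_j-\inp{X_j}{\Theta}\big).
\end{equation}
In a full SVD of $\hTheta$, let $\widehat U_\perp$ and $\widehat V_\perp$ collect all but the first $r$ left and right singular vectors.

\begin{theorem}\label{thm:est}
Let $n\ge1$, $q=(d+\ln(2/\epsilon))/n$, $\tau=(c/q)^{1/(1+\delta)}$ and $\lambda=44\sigma\tau q$. There is a constant $C_1$ such that, with probability at least $1-\epsilon$,
\[
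\fnorm{\widehat U_\perp^\top\Theta^*\widehat V_\perp}\le S_\perp\coloneqq C_1d^2r\,q^a/\rho.
\]
\end{theorem}

\subsection{LOTUS: Truncation on Arrival}

Algorithm~\ref{alg:lotus} is assembled from the following three parts.

\textbf{Exploration Schedule:} Batch $i$ has $2^i$ rounds and opens with about $n_i=(N^a2^i)^{1/(1+a)}$ rounds of exploration. For $\rho=D_{rr}^2$ this equals $[d^{2+4\delta}r^{1+\delta}2^{i(1+\delta)}/D_{rr}^{2+2\delta}]^{1/(1+3\delta)}$, the length used in~\cite{khl}.

\textbf{Subspace Penalty:} Let $P$ be the orthogonal projection $X\mapsto\widehat U_\perp\widehat U_\perp^\top X\widehat V_\perp\widehat V_\perp^\top$, regarded as a map on $\R^p$. Its kernel has dimension $k$, and Theorem~\ref{thm:est} says that $\norm{P\theta^*}_2\le S_\perp$. For the remaining $T_2\ge1$ rounds of a batch, set
\begin{equation}\label{eq:pen}
\gamma=k\ln(1+T_2/k),\qquad\lambda_\perp=S^2T_2/\gamma,\qquad\Lambda=S^2(I-P)+\lambda_\perp P.
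\end{equation}
This is the penalty of~\cite{khl} in unrotated coordinates, with its free parameter $\lambda_0$ set to $S^2$. Since $\gamma\le T_2$, we have $\Lambda\succeq S^2I$.

\textbf{Reward Truncation:} In every round $t$ we record
\begin{equation}\label{eq:trunc}
\hat y_t=y_t\,\one{\norm{x_t}_{W_t^{-1}}|y_t|\le B_t},\qquad W_t=S^2I+\sum_{s\le t}x_sx_s^\top,\qquad B_t=b^{\frac1{1+\delta}}\sqrt p\;t^{\frac{1-\delta}{2+2\delta}}.
\end{equation}
Arms are chosen with the help of the entire history and the current batch's penalty:
\begin{equation}\label{eq:ridge}
M_t=\Lambda+\sum_{s\le t}x_sx_s^\top,\qquad\hat\theta_t=M_t^{-1}\sum_{s\le t}x_s\hat y_s,\qquad\beta_t=2B_t\ln\frac{5t}\epsilon+S^2+\sqrt{\lambda_\perp}S_\perp.
\end{equation}

\begin{algorithm}[t]
\caption{LOTUS with truncation on arrival}\label{alg:lotus}
\begin{algorithmic}[1]
\State Explore for $T_0\ge0$ warm-up rounds.
\For{$i=1,2,\dots$}
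\State Explore for $T_1=\min\{\lceil n_i\rceil,2^i\}$ rounds, and put $T_2=2^i-T_1$.
\If{$T_2>0$}
\State Compute $\hTheta$ and $S_\perp$ from all exploration rounds so far, with $\epsilon/2^{i+1}$ in place of $\epsilon$.
\State Form $\Lambda$ by Eqn.~\eqref{eq:pen}.
\State In each of the next $T_2$ rounds $t$, pull $\arg\max_{X\in\X_t}\ x^\top\hat\theta_{t-1}+\beta_{t-1}\norm{x}_{M_{t-1}^{-1}}$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:conf}
Let $Z_t=\sum_{s\le t}x_s(\hat y_s-x_s^\top\theta^*)$. However the arms are selected, with probability at least $1-\epsilon/2$,
\[
\norm{Z_t}_{W_t^{-1}}\le2B_t\ln(5t/\epsilon)\qquad\text{for all }t\ge1.
\]
\end{theorem}

This event does not involve $\Lambda$. Because $M_t\succeq W_t$, it serves every batch, even though $\Lambda$ is computed from rewards that also appear in $Z_t$.

\textbf{Overall regret:} The two theorems combine to give the main result.

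\begin{theorem}\label{thm:regret}
Run Algorithm~\ref{alg:lotus} with $0\le T_0\lesssim N$. With probability at least $1-\epsilon$, for all $T\ge1$,
\begin{equation}\label{eq:main}
R(T)\le\tilde O\Big((d^{2+a}rT/\rho)^{\frac1{1+a}}+d^{\frac32}r^{\frac12}T^{\frac1{1+\delta}}\Big).
\end{equation}
In particular, $\rho=D_{rr}^2$ gives the bound of \cite[Theorem~4.3]{khl}:
\begin{equation}\label{eq:khl}
R(T)\le\tilde O\Big(d^{\frac{2+4\delta}{1+3\delta}}r^{\frac{1+\delta}{1+3\delta}}T^{\frac{1+\delta}{1+3\delta}}\big/D_{rr}^{\frac{2+2\delta}{1+3\delta}}+d^{\frac32}r^{\frac12}T^{\frac1{1+\delta}}\Big).
\end{equation}
This is $\tilde O(d^{\frac32}r^{\frac12}T^{\frac12}/D_{rr})$ if $\delta=1$, and $\tilde O(d^{\frac32}r^{\frac12}T^{\frac1{1+\delta}})$ if $\delta<1$ and $T\gtrsim(dr)^{\frac{1+\delta}{2\delta}}/D_{rr}^{\frac{2(1+\delta)^2}{\delta(1-\delta)}}$.
\end{theorem}

The warm-up of $5N$ rounds required in~\cite{khl} is allowed here, and so is $T_0=0$. The choice $\rho=SD_{rr}$ halves the exponent of $D_{rr}$ in Eqn.~\eqref{eq:khl}, which gives $\tilde O(\sqrt{d^3rT/D_{rr}})$ for $\delta=1$.

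\section{A Lower Bound for Coordinatewise Truncation}\label{sec:lower}

This section explains why we changed the truncation rule. It is not used in the proof of Theorem~\ref{thm:regret}. With a threshold $h$, the estimator of~\cite{shao,khl} is defined by
\begin{equation}\label{eq:tofu}
(M_t^{1/2}\tilde\theta_t)_i=\sum_{s\le t}u_{is}y_s\one{|u_{is}y_s|\le h},\qquad u_{is}=(M_t^{-1/2}x_s)_i.
\end{equation}
In \cite[Appendix~B]{khl} these sums are bounded by a martingale inequality. However, $u_{is}$ depends on arms pulled after round $s$, and those arms depend on $y_s$. Adaptivity is known to damage fixed-design bounds~\cite{lattimore}, and here it damages the whole confidence ellipsoid.

\begin{theorem}\label{thm:lower}
Let $K\ge3$ be a power of $3$, $p=4K^2$, $\theta^*=0$, $\Lambda=I$ and $0<h\le8^{-1/2}$. There is an adapted sequence of $t\le49p$ unit arms, with centered noise of conditional variance at most $1$, such that $\norm{\tilde\theta_t-\theta^*}_{M_t}\ge hK^{3/2}/4$ with probability at least $1-1/K$.
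\end{theorem}

For $\delta=1$ and fixed $\epsilon$, the threshold in~\cite{khl} is $h\asymp(\ln p)^{-1/2}$, and the radius claimed when $\Lambda=I$ is $O(\sqrt{p\ln p})$. The derivation there uses no property of the arm selection rule. Theorem~\ref{thm:lower} exhibits an error of order $p^{3/4}/\sqrt{\ln p}$.

\section{Conclusions}

The regret bound for LowHTR follows from ordinary local strong convexity, a matrix identity and one supermartingale. The same argument dispenses with the warm-up and gives a better dependence on $D_{rr}$.

\textbf{Limitations:} Theorem~\ref{thm:regret} concerns LOTUS with the rule~\eqref{eq:trunc}. For the rule~\eqref{eq:tofu} we neither prove nor refute the regret bound, since the design in Theorem~\ref{thm:lower} need not be one that LOTUS generates. As in the main theorem of~\cite{khl}, the tuning uses $r$ and a lower bound on $D_{rr}$. We do not revisit the unknown-rank variant or the regret lower bound of that paper.

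\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:est}}\label{app:est}

Put $m=d+\ln(2/\epsilon)=nq$, and let $C_0\ge8$ be a sufficiently large constant. If $n<C_0d^2m$, then $d^2q^a\ge1/C_0$ because $a\le1$. Since $\rho\le S^2$, any $C_1\ge C_0S^3$ gives $S_\perp\ge S\ge\fnorm{\Theta^*}$, and there is nothing to prove. We may therefore assume
\begin{equation}\label{eq:large}
n\ge C_0d^2m,\qquad\text{that is,}\qquad q\le1/(C_0d^2).
\end{equation}
For a fixed $A$ with $\fnorm{A}=1$, write $g_j=\inp{A}{X_j}/\sigma$. Integrating the tail in Assumption~\ref{assu:subg} gives $\E(e^{|g_j|}-1)\le4\sqrt{2\pi e}<17$ and $\E g_j^4\le32$, conditionally on the earlier rounds.

\paragraph{Step 1: the gradient.}
We have $G\coloneqq\nabla L(\Theta^*)=-\frac\tau n\sum_j\xi_jX_j$, where $\xi_j$ is $\eta_j/\tau$ clipped to $[-1,1]$. Both $|\xi_j-\eta_j/\tau|$ and $\xi_j^2$ are at most $|\eta_j/\tau|^{1+\delta}$, so $|\E(\xi_j^l\mid\F_j)|\le c/\tau^{1+\delta}=q$ for every integer $l\ge1$. Expanding the exponential,
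\[
\E(e^{-\xi_jg_j}\mid\F_j)\le1+q(e^{|g_j|}-1).
\]
Successive conditioning gives $\E\exp(-\sum_j\xi_jg_j)\le e^{17m}$, and hence $\P(\inp{A}{G}>22\sigma\tau q)\le e^{-5m}$. Take $A=uv^\top$ with $u,v$ in $\frac14$-nets. Then $\opnorm{G}\le\lambda$, except with probability at most $9^{2d}e^{-5m}\le\epsilon/2$.

\paragraph{Step 2: the curvature.}
Define a seminorm by $Q(A)^2=\frac1n\sum_j\inp{A}{X_j}^2\one{|\eta_j|\le\tau/2}$. Let $\kappa=c_l/\sigma^2\asymp1$ and $\zeta_j=g_j^2\one{|\eta_j|\le\tau/2}$. Since $\P(|\eta_j|>\tau/2\mid\F_j)\le4q\le\frac12$, we have $\E\zeta_j\ge\kappa/2$ and $\E\zeta_j^2\le32$, conditionally on the earlier rounds. Use $e^{-u}\le1-u+u^2/2$ for $u\ge0$ and Markov's inequality with $s=\kappa/128$:
\[
\P\big(Q(A)\le\sqrt{c_l}/2\big)=\P\Big(\sum_j\zeta_j\le\frac{n\kappa}4\Big)\le e^{n(s\kappa/4-s\kappa/2+16s^2)}=e^{-n\kappa^2/1024}.
\]
The unit sphere of $\R^p$ has a $\sqrt{c_l}/(4S)$-net with at most $e^{8Sp/\sqrt{c_l}}=e^{O(d^3)}$ points. By Eqn.~\eqref{eq:large}, $Q>\sqrt{c_l}/2$ on the whole net, except with probability at most $e^{-m}\le\epsilon/2$. As $Q$ is $S$-Lipschitz, we then have $Q(\Delta)\ge\sqrt{c_l}\fnorm{\Delta}/4$ for every $\Delta$. The remaining steps are deterministic on the events of Steps 1 and 2.

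\paragraph{Step 3: one subgradient.}
Let $Y=UV^\top-\lambda^{-1}(I-UU^\top)G(I-VV^\top)$. Its two terms have orthogonal row spaces and orthogonal column spaces, so $\opnorm{Y}\le1$. Also $\inp{Y}{\Theta^*}=\nunorm{\Theta^*}$. By duality, $\nunorm{\Theta^*+\Delta}\ge\nunorm{\Theta^*}+\inp{Y}{\Delta}$. Moreover,
\[
G+\lambda Y=\lambda UV^\top+UU^\top G+(I-UU^\top)GVV^\top
\]
is a sum of three matrices of rank at most $r$ and operator norm at most $\lambda$, so $\fnorm{G+\lambda Y}\le3\lambda\sqrt r$.

Let $R_0=100\lambda\sqrt r/c_l$. Then $R_0\lesssim\tau qd^{3/2}$, so $R_0\le\tau/(2S)$ by Eqn.~\eqref{eq:large}. Suppose $\fnorm{\Delta}=R_0$. If $|\eta_j|\le\tau/2$, then both $\eta_j$ and $\eta_j-\inp{X_j}{\Delta}$ lie in $[-\tau,\tau]$, where $l_\tau$ is quadratic. For the other $j$ we use only the convexity of $l_\tau$. The objective $F$ of Eqn.~\eqref{eq:est} therefore satisfies
\[
F(\Theta^*+\Delta)-F(\Theta^*)\ge\inp{G+\lambda Y}{\Delta}+\tfrac12Q(\Delta)^2\ge R_0\big(c_lR_0/32-3\lambda\sqrt r\big)>0.
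\]
Since $F$ is convex, every minimizer satisfies $\fnorm{\hTheta-\Theta^*}\le R_0$.

\paragraph{Step 4: one identity.}
Let $\hTheta_r$ be the rank-$r$ truncation of the SVD of $\hTheta$, and let $\Gamma=\Theta^*-\hTheta_r$. No matrix of rank at most $r$ is closer to $\hTheta$ than $\hTheta_r$, so $\fnorm{\Gamma}\le2R_0$. From $\Theta^*=\Theta^*VD^{-1}U^\top\Theta^*$, $\widehat U_\perp^\top\hTheta_r=0$ and $\hTheta_r\widehat V_\perp=0$, we get
\[
\widehat U_\perp^\top\Theta^*\widehat V_\perp=\widehat U_\perp^\top\,\Gamma\,VD^{-1}U^\top\,\Gamma\,\widehat V_\perp.
\]
The Frobenius norm of the right side is at most $4R_0^2/D_{rr}\le4SR_0^2/\rho$. Finally, $R_0^2\lesssim d^2r(\tau q)^2\lesssim d^2rq^a$. \qed

\section{Proof of Theorem~\ref{thm:conf}}\label{app:conf}

If $A_0\succ0$ and $A_s=A_{s-1}+x_sx_s^\top$, then $\det A_{s-1}/\det A_s=1-\norm{x_s}^2_{A_s^{-1}}$. Taking logarithms gives the usual potential inequality
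\begin{equation}\label{eq:pot}
\sum_{s\le t}\norm{x_s}^2_{A_s^{-1}}\le\ln\frac{\det A_t}{\det A_0}.
\end{equation}

Let $f_t(z)=(1+\norm{z}^2_{W_t^{-1}}/B_t^2)^{1/2}$, with $B_0=B_1$. Since $W_t$ and $B_t$ are nondecreasing, $f_t\le f_{t-1}$. Fix $t$, and put $\mu=x_t^\top\theta^*$ and $\alpha_t=\norm{x_t}_{W_t^{-1}}/B_t$. The $\F_t$-measurable function
\[
\phi(u)=f_t\big(Z_{t-1}+(u-\mu)x_t\big)
\]
has the form $(1+\norm{z+uv}_2^2)^{1/2}$ with $\norm{v}_2=\alpha_t$. Hence $|\phi'|\le\alpha_t$ and $\phi''=(\alpha_t^2-\phi'^2)/\phi\in[0,\alpha_t^2]$. The increment $\psi=\phi(\hat y_t)-\phi(0)$ satisfies $|\psi|\le\alpha_t|\hat y_t|\le1$, and so
\[
e^\psi\le1+\psi+\psi^2\le1+\phi'(0)\hat y_t+\tfrac32(\alpha_t\hat y_t)^2\le1+\phi'(0)y_t+\tfrac32|\alpha_ty_t|^{1+\delta}.
\]
For the last inequality, either $|\alpha_ty_t|\le1$ and $\hat y_t=y_t$, or $|\alpha_ty_t|>1$, in which case $\hat y_t=0$ and $|\phi'(0)y_t|\le|\alpha_ty_t|^{1+\delta}$. By convexity, $\phi(0)+\phi'(0)\mu\le\phi(\mu)\le f_{t-1}(Z_{t-1})$. Since $f_t(Z_t)=\phi(0)+\psi$,
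\[
\E\big(e^{f_t(Z_t)}\mid\F_t\big)\le\exp\big(\phi(0)+\phi'(0)\mu+\tfrac32b\alpha_t^{1+\delta}\big)\le\exp\big(f_{t-1}(Z_{t-1})+\tfrac32b\alpha_t^{1+\delta}\big).
\]
Thus $\exp(f_t(Z_t)-1-\frac32\sum_{s\le t}b\alpha_s^{1+\delta})$ is a supermartingale for $(\F_{t+1})_{t\ge0}$, started at $1$.

The weighted AM--GM inequality gives
\[
b\alpha_s^{1+\delta}=\Big(\frac{\norm{x_s}^2_{W_s^{-1}}}{p}\Big)^{\frac{1+\delta}2}\Big(\frac1s\Big)^{\frac{1-\delta}2}\le\frac{1+\delta}2\cdot\frac{\norm{x_s}^2_{W_s^{-1}}}p+\frac{1-\delta}2\cdot\frac1s.
\]
By Eqn.~\eqref{eq:pot} and $W_t\preceq(1+t)W_0$, the sum over $s\le t$ is at most $1+\ln t$. Ville's inequality now shows that, with probability at least $1-\epsilon/2$, for all $t\ge1$,
\[
\norm{Z_t}_{W_t^{-1}}/B_t\le f_t(Z_t)\le1+\tfrac32(1+\ln t)+\ln(2/\epsilon)\le2\ln(5t/\epsilon).
\]
This is the claim. \qed

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

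The exploration times are deterministic. So, with probability at least $1-\epsilon/2-\sum_{i\ge1}\epsilon/2^{i+1}=1-\epsilon$, the event of Theorem~\ref{thm:conf} holds and $\norm{P\theta^*}_2\le S_\perp$ in every batch with $T_2>0$. We work on this event and fix $T$.

\paragraph{One batch.}
We have $\hat\theta_t-\theta^*=M_t^{-1}(Z_t-\Lambda\theta^*)$, $M_t\succeq W_t$ and $M_t\succeq\Lambda$. Therefore
\[
\norm{\hat\theta_t-\theta^*}_{M_t}\le\norm{Z_t}_{W_t^{-1}}+\norm{\theta^*}_\Lambda\le\beta_t.
\]
The index of each arm $x$ thus exceeds its mean by an amount in $[0,2\beta_{t-1}\norm{x}_{M_{t-1}^{-1}}]$. Hence an exploitation round $t\le T$ has regret at most $2\beta_T\norm{x_t}_{M_{t-1}^{-1}}$, where $\beta_T$ is formed with this batch's $\lambda_\perp$ and $S_\perp$.

Let $A_t=\Lambda+\sum x_sx_s^\top$, where the sum is over this batch's exploitation rounds $s\le t$. Since $x_tx_t^\top\preceq S^2I\preceq\Lambda$, we have $M_{t-1}\succeq A_{t-1}\succeq A_t/2$. In an orthonormal basis that diagonalizes $P$, the diagonal entries of $A_t-\Lambda$ are nonnegative and sum to at most $S^2T_2$. Bound $\det A_t$ by the product of its diagonal entries. Then use concavity of the logarithm on the $k$ coordinates of $\ker P$, and $\ln(1+u)\le u$ on the others:
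\[
\ln\frac{\det A_t}{\det\Lambda}\le k\ln(1+T_2/k)+\frac{S^2T_2}{\lambda_\perp}=2\gamma.
\]
By Eqn.~\eqref{eq:pot}, $\sum\norm{x_t}^2_{M_{t-1}^{-1}}\le4\gamma$ over these rounds. By Cauchy--Schwarz and $\lambda_\perp\gamma=S^2T_2$, the regret of the batch up to time $T$ is at most
\begin{equation}\label{eq:batch}
2S^2T_1+4\beta_T\sqrt{\gamma T_2}=2S^2T_1+4SS_\perp T_2+4\big(2B_T\ln(5T/\epsilon)+S^2\big)\sqrt{\gamma T_2}.
\end{equation}

\paragraph{All batches.}
A batch $i$ that starts by time $T$ has $2^i\le2T$, so there are at most $\log_2(2T)$ of them. We have $T_1\le n_i+1$. If $T_2>0$, at least $n_i$ exploration samples are available, so $q\le d\ell/n_i$ with $\ell=1+\ln(8T/\epsilon)$, and
\[
S_\perp T_2\le C_1\ell\,(N/n_i)^a\,2^i=C_1\ell\,n_i.
\]
Here $n_i\le(2N^aT)^{1/(1+a)}$. The last term of Eqn.~\eqref{eq:batch} is $\tilde O(\sqrt{kp}\,T^{1/(1+\delta)})$, and $kp\le2d^3r$. The warm-up costs at most $2S^2\min\{T_0,T\}\lesssim(N^aT)^{1/(1+a)}$. Adding these contributions proves Eqn.~\eqref{eq:main}.

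Eqn.~\eqref{eq:khl} follows from $1+a=\frac{1+3\delta}{1+\delta}$ and $2+a=\frac{2+4\delta}{1+\delta}$. The ratio of its first term to its second is
\[
\Big[(dr)^{\frac{1-\delta}2}D_{rr}^{-2-2\delta}\,T^{-\frac{\delta(1-\delta)}{1+\delta}}\Big]^{\frac1{1+3\delta}}.
\]
For $\delta=1$ this is $1/D_{rr}\ge1/S$. For $\delta<1$ it is $O(1)$ in the stated range of $T$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Identify $\{1,\dots,K\}$ with a vector space over $\mathbb F_3$, and let $H_{il}=\cos(2\pi\,i\cdot l/3)+\sin(2\pi\,i\cdot l/3)$. Orthogonality of characters shows that $H/\sqrt K$ is an orthogonal matrix. The entries of $H$ are $1$, $(\sqrt3-1)/2$ and $-(\sqrt3+1)/2$, and at least a third of each row equals $1$.

First pull $e_1,\dots,e_p$ once each. Let $y_j=0$ for $j\le K$. For $j>K$, independently, let $y_j$ take each of the values $\pm h\sqrt{8K}$ with probability $1/(2K)$, and be $0$ otherwise. Its variance is $8h^2\le1$. The number of nonzero rewards is binomial with mean $4K-1$. By Chebyshev's inequality, with probability at least $1-1/K$ there are at least $K$ of them. In that case let $j_1,\dots,j_K$ be the first $K$ such rounds, and let $\Pi$ project onto the span of the orthonormal vectors
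\[
v_l=\frac1{\sqrt2}\Big(\operatorname{sgn}(y_{j_l})\,e_{j_l}+\frac1{\sqrt K}\sum_{i\le K}H_{il}e_i\Big),\qquad l=1,\dots,K.
\]
Next pull each vector of an orthonormal basis of $\ker\Pi$ exactly $48$ times, with zero noise. At the end, $M_t=2\Pi+50(I-\Pi)$, so $M_t^{-1/2}=(I+4\Pi)/(5\sqrt2)$.

For $i\le K$, the only nonzero products in Eqn.~\eqref{eq:tofu} are $u_{ij_l}y_{j_l}=\frac45hH_{il}$. Since $\frac45\cdot\frac{\sqrt3+1}2>1$, truncation deletes exactly the negative ones. Each of the first $K$ coordinates of $M_t^{1/2}\tilde\theta_t$ is therefore at least $\frac45h\cdot\frac K3\ge hK/4$, and $\norm{\tilde\theta_t}_{M_t}\ge hK^{3/2}/4$. \qed

\end{document}
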